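# Approximability of Unit-Strength Activity Maximization under Uniform Linear Thresholds in Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A campaign picks $k$ of the $n$ users of a social network and wants as many pairs of friends as possible to hear the same news. How close to the best choice can an efficient algorithm get? Wang, Yang, Pei and Chen introduced this problem and gave a Sandwich algorithm with a data dependent guarantee. We answer the question in one of the settings of their experiments: undirected networks, the linear threshold model with weights $1/\text{degree}$, and unit activity strengths.

Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For arbitrarily large constant values of $n/k$, we prove that every polynomial time algorithm loses a factor $\Omega(\log(n/k))$ on regular networks and a factor $(n/k)^{1/3}/\mathrm{polylog}(n/k)$ on general ones. An unconditional algorithm matches the first bound up to a constant and the second up to a polylogarithmic factor. In comparison, Sandwich with exact marginal gains can lose $\Omega(\sqrt{n/k})$, even when all degrees are within a constant factor of each other.

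## 1. Introduction

Two friends can discuss a piece of news only if it has reached both of them. *Activity maximization*, proposed by Wang et al. [1], asks for $k$ seeds that maximize the expected total strength of the edges whose endpoints are both reached. Their Sandwich algorithm runs the greedy strategy on the objective and on two submodular bounds, and keeps the best result. How much better can one do?

Does their reduction from densest $k$-subgraph settle this? It does not, because it sets every influence weight to zero. Their experiments use undirected networks in which each neighbor of $v$ has weight $1/\deg(v)$, and there diffusion changes the complexity of the problem.

We study that setting under the linear threshold (LT) model, with strength one on every edge. **All results below are for this setting.** Let $\kappa$ be the ratio of the largest degree to the smallest. We make four contributions.

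First, we express activity exactly through the length of the loop that a random walk from a seed closes. It follows that activity equals, up to a constant factor, the lower bound of [1] plus the squared norm of the activation probabilities.

Second, we prove two lower bounds on the approximation ratio, assuming the Small-Set Expansion Hypothesis (SSEH) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For arbitrarily large constant $n/k$, the ratio is $\Omega(\log(n/k))$ on regular networks and at least $(n/k)^{1/3}/\mathrm{polylog}(n/k)$ in general.

Third, we give a randomized polynomial time algorithm with ratio
$$O\big(\min\{\kappa,(n/k)^{1/3}\}\cdot\log(2n/k)\big).$$
So the first lower bound is tight, and the exponent $1/3$ in the second is exact.

Last, we construct networks with constant $\kappa$ on which Sandwich, given exact marginal gains, loses $\Omega(\sqrt{n/k})$. On such networks the best ratio is exponentially smaller than that of Sandwich.

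Section 2 formulates the problem and Section 3 derives its properties. Section 4 proves the lower bounds and Section 5 gives the algorithm. Section 6 discusses related work, Section 7 analyzes Sandwich, and Section 8 concludes. Table 1 lists the main symbols.

| Notation | Description |
|---|---|
| $d_v$, $\mathrm{vol}(U)$ | Degree of $v$, total degree of $U$ |
| $R(v)$ | Reverse reachable set of $v$ |
| $p_S(v)$ | Probability that seed set $S$ activates $v$ |
| $\delta_A,\delta_L,\delta_U$ | Activity and the two bounds of [1] |
| $P$ | Transition matrix of the simple random walk |
| $H_\ell$ | Kernel of self-avoiding walks of at most $\ell$ steps |
| $\mathcal E_H$ | Energy with respect to a kernel $H$ |

*Table 1: Main symbols.*

## 2. Problem Formulation

### 2.1 Diffusion Model

A network is a simple undirected graph $G=(V,E)$ on $n$ nodes, none isolated. Every edge into $v$ has influence weight $1/d_v$.

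We use the live-edge form of the LT model [2]. Each node independently picks a uniformly random neighbor as its *parent*. The set $R(v)$ consists of $v$ and all nodes reached from $v$ by following parents. It is distributed as the set of nodes that a random walk from $v$ visits before its first repetition. Node $v$ is active exactly when $R(v)$ meets the seed set $S$.

### 2.2 Activity Maximization

The activity $\delta_A(S)$ is the expected number of edges with two active endpoints. Let $\mathrm{OPT}=\max_{|S|\le k}\delta_A(S)$. An algorithm has *ratio* $\alpha$ if, with high probability, it finds at most $k$ seeds with activity at least $\mathrm{OPT}/\alpha$.

The lower bound $\delta_L(S)$ of [1] is the expected number of edges $uv$ with $R(u)\cap R(v)\cap S\ne\emptyset$. The upper bound is $\delta_U(S)=\frac12\sum_v d_vp_S(v)$. Both are monotone and submodular [1], and $\delta_L(S)\le\sum_{s\in S}\delta_A(\{s\})$. The heuristic *Degree* picks the $k$ nodes of largest degree.

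### 2.3 Kernels and Energy

Inner products and norms of functions on $V$ are weighted by degree:
$$\langle f,g\rangle=\sum_v d_vf(v)g(v),\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_1=\sum_v d_v|f(v)|.$$

A *kernel* is a nonnegative matrix $H$ with row sums at most one and $d_uH_{uv}=d_vH_{vu}$. Write $H(U,W)=\langle 1_U,H1_W\rangle$. Add a ground node $o$ at which all functions vanish, and set $c_{uv}=d_uH_{uv}$ and $c_{uo}=d_u(1-\sum_vH_{uv})$. The *energy* is
$$\mathcal E_H(f,g)=\langle f,(I-H)g\rangle=\sum_{\{u,v\}}c_{uv}(f(u)-f(v))(g(u)-g(v)),$$
with $\mathcal E_H(f)=\mathcal E_H(f,f)$. In particular, $\mathcal E_H(1_W)=\mathrm{vol}(W)-H(W,W)$.

We use two standard inequalities. If $f=\psi\circ g$, where $\psi$ is nondecreasing and $b$-Lipschitz with $\psi(0)=0$, then termwise comparison gives
$$\mathcal E_H(f)\le b\,\mathcal E_H(f,g).\tag{1}$$
If $f\ge0$, then Cauchy–Schwarz gives
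$$\int_0^\infty\mathcal E_H(1_{\{f^2>s\}})\,ds=\sum_{\{u,v\}}c_{uv}|f(u)^2-f(v)^2|\le\sqrt{2\mathcal E_H(f)}\,\|f\|.\tag{2}$$

All constants hidden in asymptotic notation are absolute.

## 3. Properties of Activity Maximization

### 3.1 Activity as a Loop Length

Start a random walk $v_0,v_1,\dots$ at a seed. Stop it at the first time $\zeta\ge1$ with $v_\zeta\in S\cup\{v_0,\dots,v_{\zeta-1}\}$. Its *loop length* is $\Lambda=\zeta$ if $v_\zeta\in S$. Otherwise $v_\zeta=v_j$ for some $j<\zeta$, and $\Lambda=\zeta-j$.

**Theorem 1.** *For every seed set $S$ and node $v$,*
$$2\delta_A(S)=\sum_{s\in S}d_s\,\mathbb E_s[\Lambda],\qquad d_vp_S(v)=\sum_{s\in S}d_s\Pr_s\big[v\in\{v_0,\dots,v_{\zeta-1}\}\big].$$

*Proof.* For an active node $u$, let $\gamma_u$ be its path of parents up to the first seed. The second identity follows by reversing each possible $\gamma_v$.

The quantity $2\delta_A(S)$ is a sum over ordered adjacent pairs $(u,v)$ and possible pairs $(\gamma_u,\gamma_v)$. Each term is the product of $1/d_w$ over the non-seed nodes $w$ of $\gamma_u\cup\gamma_v$.

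Given a term, walk backwards along $\gamma_u$ from its seed $s$ to $u=v_i$, step to $v$, and follow $\gamma_v$ until it meets $S\cup\gamma_u$. Mark the step from $u$ to $v$. This is a stopped walk with $v_\zeta\in S\cup\{v_0,\dots,v_i\}$. Equivalently, the marked step is one of the last $\Lambda$ steps.

Conversely, such a marked walk determines the term: the parent of $v_j$ is $v_{j-1}$ for $1\le j\le i$, and $v_{j+1}$ for $i<j<\zeta$. The term equals $\prod_{j=1}^{\zeta-1}1/d_{v_j}$, which is $d_s$ times the probability of the walk. Each walk has $\Lambda$ markings. ∎

Degree maximizes the factors $d_s$ and ignores the loop lengths. This offers an explanation for its weak performance under the LT model in [1].

### 3.2 Lower Bound and Upper Bound

Let $Q_t(u,v)$ be the probability that a walk from $u$ takes $t$ steps without repeating a node and ends at $v$. Define the kernel
$$H_\ell=\binom{\ell+1}{2}^{-1}\sum_{t=1}^{\ell}t\,Q_t .$$
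Note that $H_1=P$.

**Lemma 1.** *If $0\le f\le1$, then $\mathcal E_{H_\ell}(f,p_S)\le\ell\,\mathrm{vol}(S)$.*

*Proof.* Consider a walk that reaches $S$ without repetition. Either it does so before time $t$, or both its first $t$ steps and the remainder are free of repetition. Hence $p_S\le Q_tp_S+\sum_{i<t}P^i1_S$. Since $\|P^i1_S\|_1=\mathrm{vol}(S)$, we get $\langle f,(I-Q_t)p_S\rangle\le t\,\mathrm{vol}(S)$. Average over $t$. ∎

**Theorem 2.** *For every seed set $S$,*
$$\max\Big\{\delta_L(S),\ \tfrac12\mathrm{vol}(S),\ \tfrac14\|p_S\|^2\Big\}\le\delta_A(S)\le\delta_L(S)+\tfrac12\|p_S\|^2.$$

*Proof.* Write $p=p_S$. If an edge $uv$ is counted by $\delta_A$ but not by $\delta_L$, then $\gamma_u$ and $\gamma_v$ are disjoint. The probabilities of disjoint paths multiply, so this happens with probability at most $p(u)p(v)\le\frac12(p(u)^2+p(v)^2)$. Summing over the edges gives the upper bound.

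The first lower bound is immediate, and the second follows from $\Lambda\ge1$. For the third, condition on $\gamma_u=\gamma$. Then $v$ is active with probability $p_{S\cup\gamma}(v)\ge p(v)$. By Lemma 1,
$$2\delta_A(S)\ge\langle p,Pp\rangle\ge\|p\|^2-\mathrm{vol}(S)\ge\|p\|^2-2\delta_A(S).\qquad∎$$

### 3.3 Random Seeding

**Lemma 2.** *Let $k\ge2$, $U\subseteq V$ and $\theta\le\min\{1/(2\ell),\,k/(4|U|)\}$. Seed each node of $U$ independently with probability $\theta$, and discard the result if it has more than $k$ nodes. The expected activity is at least $\theta^2\ell^2H_\ell(U,U)/16$.*

*Proof.* Fix a path of $t\le\ell$ steps with both ends in $U$. With probability at least $\theta^2(1-\theta)^{t-1}\ge\theta^2/2$, its ends are seeds and its inner nodes are not. Independently, by Markov's inequality, at most $k-2$ seeds lie off the path with probability at least $1/2$.

When both events occur, the path is a stopped walk with $\Lambda=t$. Theorem 1 gives $2\mathbb E[\delta_A]\ge\frac{\theta^2}{4}\binom{\ell+1}2H_\ell(U,U)$. ∎

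## 4. Hardness Results

### 4.1 Building Blocks

SSEH [4] states that for every $\eta>0$ there is $\mu>0$ for which it is NP-hard to distinguish two kinds of regular graphs. In the first, some vertex set of density $\mu$ has edge expansion at most $\eta$. In the second, every such set has edge expansion at least $1-\eta$.

Let $\mathcal G$ be a $D$-regular graph on $N$ vertices, possibly with loops and parallel edges, with walk matrix $\mathcal P$. Put $\mathcal P[A]=\frac1N\sum_{a,b\in A}\mathcal P_{ab}$.

**Fact 1** (Raghavendra, Steurer and Tulsiani [5, Theorem 3.5], in the form of [6, Section 2.4]). *Under SSEH, for every fixed integer $q$ and fixed $\epsilon,\gamma>0$, it is NP-hard to distinguish:*

- *Yes: some $A$ of density $1/q$ has $\mathcal P[A]\ge(1-2\epsilon)/q$.*
- *No: every $A$, of density $\mu$ say, has $\mathcal P[A]\le\mu^{1+\epsilon/4}+\gamma$.*

The cited statement has the Gaussian noise stability $\Gamma_{1-\epsilon/2}(\mu)$ in the No case. By hypercontractivity [7], this is at most $\mu^{2/(2-\epsilon/2)}\le\mu^{1+\epsilon/4}$.

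An *expander* of degree $b$ is a simple $b$-regular graph whose walk matrix has norm at most $3/\sqrt b$ on functions of mean zero. For fixed $b\ge3$ and large even order, a random $b$-regular graph is an expander with probability tending to one [8]. So we can generate expanders in randomized polynomial time.

Throughout this section $d$ is a sufficiently large constant. Call a network *$d$-thin* if:

- every degree is at least $d$;
- every edge has an endpoint of degree exactly $d$;
- $\|Pf\|\le\frac34\|f\|$ whenever $f$ is supported in a ball of radius $d^2$.

Our networks have degrees at most $d^2$. We take their expanders so large that such a ball contains at most a $1/64$ fraction of each. A step in an expander of degree at least $64$ then multiplies the norm of $f$ by at most $\frac18+\frac38=\frac12$.

**Lemma 3.** *Start a walk anywhere in a $d$-thin network. Let $\zeta^0$ be the time of its first repetition and $\Lambda^0$ the length of the loop it closes. Then*
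$$\Pr[\zeta^0>t]\le2e^{-t/(2d)},\qquad\Pr[\zeta^0\le t]=O(t/d),\qquad\mathbb E\Lambda^0=O(1).$$
*Consequently, $\|p_S\|_1=O(d\,\mathrm{vol}(S))$ and $\delta_L(S)=O(\mathrm{vol}(S))$.*

*Proof.* At least every second node of the walk has degree $d$, and from such a node the walk backtracks with probability $1/d$. This gives the first bound, and $\mathbb E\zeta^0=O(d)$.

Let $\pi_j(w)$ be the probability that the first repetition of a walk from $w$ is a return to $w$ at time $j$. For $2\le j\le d^2$,
$$\pi_j(w)\le\frac{\langle P1_w,P^{j-1}1_w\rangle}{d_w}\le\Big(\frac34\Big)^{j-2}\frac{\|P1_w\|^2}{d_w}\le\frac1d\Big(\frac34\Big)^{j-2}.$$
For larger $j$, use $\pi_j(w)\le2e^{-(j-1)/(2d)}$. Thus $\sum_jj\,\pi_j(w)=O(1/d)$.

By the Markov property,
$$\Pr[\zeta^0=i+j,\ \Lambda^0=j]\le\mathbb E\big[1_{\zeta^0>i}\,\pi_j(v_i)\big].$$
Summing over $i<t$ and all $j$ gives the second bound. Summing over all $i,j$ with weight $j$ gives the third. The consequences follow from Theorem 1. ∎

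**Corollary 1.** *Let $k\ge2$, and let $U$ be a set of $kd$ nodes in a $d$-regular $d$-thin network. If a step from a uniform node of $U$ leaves $U$ with probability at most $1/d$, then $\mathrm{OPT}=\Omega(kd^2)$.*

*Proof.* Start at a uniform node of $U$. At every time the law of the walk is pointwise at most $1/|U|$, so each step exits $U$ with probability at most $1/d$. By Lemma 3, $H_\ell(U,U)\ge\mathrm{vol}(U)/2$ for $\ell=\lfloor cd\rfloor$ and a small constant $c>0$. Apply Lemma 2 with $\theta=1/(4d)$. ∎

Since activity can be estimated by simulation, it suffices below to produce a gap in $\mathrm{OPT}$.

### 4.2 Regular Networks

**Theorem 3.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is $c>0$ such that, for every sufficiently large constant $\nu$, no randomized polynomial time algorithm has ratio $c\log\nu$ for the problem of Section 2 on regular networks with $n/k\le\nu$.*

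*Proof.* We reduce from Fact 1. Let $d$ be a multiple of $4$, and take $q=2^{8d}$, $\epsilon=1/d$ and $\gamma=1/(qd)$.

*Construction.* Let $N'$ be a large multiple of $qdD$. Replace each vertex $a$ of $\mathcal G$ by a *cloud* of $N'$ nodes carrying an expander of degree $d/2$. Split the cloud into groups $C_{ab}$ of size $N'\mathcal P_{ab}$.

Next add *cross edges*. For $a\ne b$, join $C_{ab}$ to $C_{ba}$ by a simple $(d/2)$-regular bipartite graph. Inside a nonempty $C_{aa}$, add $d/4$ edge-disjoint Hamilton cycles that avoid the expander edges. These exist by Dirac's theorem.

The network is simple and $d$-regular. It is $d$-thin, because $P$ is the average of an expander step and a contraction. Set $k=n/(qd)=\gamma n$.

*Yes case.* The clouds of $A$ satisfy Corollary 1, so $\mathrm{OPT}=\Omega(kd^2)$.

*No case.* We claim that every $W$ with $|W|\le n/(2\sqrt q)$ has edge boundary
$$\mathcal E_P(1_W)\ge\tfrac d{28}(|W|-2k).\tag3$$
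Let $W'$ be the union of the clouds that lie more than half in $W$, and let $x=|W\triangle W'|$. The expanders give $\mathcal E_P(1_W)\ge dx/8$.

The density $\mu$ of $W'$ is at most $q^{-1/2}$, so $\mu^{\epsilon/4}\le1/2$. Hence at least $\frac d2(|W'|/2-k)$ cross edges leave $W'$. At least $\frac d4(|W|-2k)-\frac{3d}4x$ cross edges therefore leave $W$. Adding six times the expander bound proves (3).

Let $|S|\le k$ and $f=(p_S-1/d)_+$. By Lemma 3, $\|p_S\|_1=O(kd^2)$. So the support of $f$ has $O(kd^2)\le n/(2\sqrt q)$ nodes. By (1) and Lemma 1, $\mathcal E_P(f)\le kd$.

Apply (3) to the sets $\{f^2>s\}$ for $s\in[0,1]$ and use (2):
$$\tfrac1{28}\big(\|f\|^2-2kd\big)\le\sqrt{2kd}\,\|f\|.$$
Thus $\|f\|^2=O(kd)$, and $\|p_S\|^2\le2\|f\|^2+2\|p_S\|_1/d=O(kd)$. Theorem 2 and Lemma 3 give $\delta_A(S)=O(kd)$.

The gap is $\Omega(d)$, and $n/k=d\,2^{8d}$. Take the largest admissible $d$ with $d\,2^{8d}\le\nu$. ∎

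On these networks $\delta_A(S)/\delta_U(S)=\Omega(1/d)$ for every nonempty $S$, by Theorem 2 and Lemma 3. So, under the same assumptions, the data dependent factor of [1] is within a constant of the best guarantee possible on them.

### 4.3 General Networks

Unequal degrees make the problem exponentially harder. We first show that a short walk on a No instance spreads out every small set. Fix an absolute constant $\epsilon\le1/4$, and take $q=d$ and $\gamma=d^{-2}$ in Fact 1. Let $t$ be the least even integer that is at least $(16/\epsilon)\ln\ln d$.

**Lemma 4.** *In the No case, every $f:V(\mathcal G)\to[0,1]$ with mean $\mu=1/d$ satisfies $\mathbb E[(\mathcal P^tf)^2]=O(\mu^2)$.*

*Proof.* Let $x=\mathbb E[f^2]/\mu^2\in[1,d]$. Put $g=\mathcal Pf$, $\theta=2\mu\sqrt x$ and $F=(\max\{f,g\}-\theta)_+$. The support of $F$ has density at most $x^{-1/2}$, and $\mathbb E[F^2]\le2x\mu^2$.

Let $(a,b)$ be a random edge. Integrating the No condition over the level sets of $F^2$ gives
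$$\mathbb E\min\{F(a),F(b)\}^2\le x^{-\epsilon/8}\,\mathbb E[F^2]+\gamma\le3x^{1-\epsilon/8}\mu^2.$$
Also $\mathbb E\max\{F(a),F(b)\}^2\le4x\mu^2$. By Cauchy–Schwarz,
$$\mathbb E[g^2]=\mathbb E[f(a)g(b)]\le2\theta\mu+\mathbb E[F(a)F(b)]\le8x^{1-\epsilon/16}\mu^2.$$
The function $g$ again has values in $[0,1]$ and mean $\mu$, so we can iterate. After $t$ steps, $\ln x\le(16/\epsilon)\ln8+(1-\epsilon/16)^t\ln d=O(1)$. ∎

**Theorem 4.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is $C$ such that, for every sufficiently large constant $\nu$, no randomized polynomial time algorithm has ratio $\nu^{1/3}/\log^C\nu$ for the problem of Section 2 on networks with $n/k\le\nu$ and $\kappa\le\nu^{1/3}$.*

*Proof.* We reduce from Fact 1 with the parameters above.

*Construction.* Let $N'$ be a large multiple of $2dD^t$. For each vertex $a$ of $\mathcal G$, create a *group* of $N'$ *hubs*, and give exactly $N'(\mathcal P^t)_{ab}$ of them the label $b$. On each group fix an auxiliary expander of degree $d^2$. Its edges are not part of the network.

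For every ordered pair $(x,y)$ of hubs adjacent in an auxiliary expander, create an *ordinary* node. Join it to $x$, and place it in the *pool* named by the label of $y$. Every pool receives $N'd^2$ nodes. Put an expander of degree $d-1$ on each pool.

Hubs have degree $d^2$ and ordinary nodes have degree $d$. The hub edges form stars, which contribute an operator of norm $d^{-1/2}$ to $P$. So the network is $d$-thin. Set $k=NN'/d$. Then $n/k=d^3+d$ and $\kappa=d$.

*Yes case.* Let $S$ be the hubs in the groups of $A$, and let $U$ be the union of the pools of $A$. Then $|S|=k$ and $\mathrm{vol}(U)=kd^3$.

The fraction of the edges at $S$ that lead to $U$ is $\frac1{|A|}\sum_{a,b\in A}(\mathcal P^t)_{ab}$. Since $t$ is even, Jensen's inequality on the spectrum of $\mathcal P$ bounds this below by $\beta=2^{-t}=(\log d)^{-O(1)}$.

By Lemma 3, a walk that enters a pool stays there for $\Omega(d)$ steps without repetition, with probability at least $1/2$. Theorem 1 gives $\langle1_U,p_S\rangle=\Omega(\beta kd^3)$. By Theorem 2 and Cauchy–Schwarz,
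$$\delta_A(S)\ge\frac{\langle1_U,p_S\rangle^2}{4\,\mathrm{vol}(U)}=\Omega(\beta^2kd^3).$$

*No case.* A set $S'$ of at most $k$ ordinary seeds adds at most $\|p_{S'}\|_1=O(kd^2)$ to the activity. By monotonicity, it remains to consider a set $S$ of exactly $k$ hubs.

Let $\Pi$ be the Markov chain of the successive hubs visited by the walk. In the next computation, $(\cdot,\cdot)$ and $|\cdot|$ refer to the uniform probability measure on the relevant set. For a function $\phi$ on hubs, let $\hat\phi$ assign to each ordinary node the value at its hub. Then
$$(\phi,\Pi\phi')=(\hat\phi,\Xi\hat\phi'),\qquad\Xi=\tfrac1d\big(I-(1-\tfrac1d)P_{\rm pool}\big)^{-1},$$
where $P_{\rm pool}$ is the walk inside the pools. The operator $\Xi$ fixes functions that are constant on pools, and its other eigenvalues lie in $(0,2/d]$.

So $\Pi$ is symmetric with spectrum in $[0,1]$. For every $j\ge1$,
$$(\phi,\Pi^j\phi)\le(\phi,\Pi\phi)\le|\bar\phi|^2+\tfrac2d|\phi|^2,$$
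where $\bar\phi(b)$ is the average of $\hat\phi$ on pool $b$.

Take $\phi=1_S$, so that $|\phi|^2=1/d$, and let $\phi_0(a)$ be its average on group $a$. We obtain $\bar\phi$ by applying one step of the auxiliary expanders to $\phi$ and then averaging over each label. Hence $|\bar\phi-\mathcal P^t\phi_0|\le\frac3d|\phi|$, and Lemma 4 gives $|\bar\phi|=O(1/d)$. For a walk from a uniform seed, the $j$-th hub after the start therefore lies in $S$ with probability $d\,(\phi,\Pi^j\phi)=O(1/d)$.

Now $\Lambda\le\Lambda^0+\zeta^0\,1[v_\zeta\in S]$. Let $t_0=\lceil8d\ln d\rceil$. By Lemma 3, $\mathbb E\Lambda^0$ and $\mathbb E[\zeta^0 1_{\zeta^0>t_0}]$ are $O(1)$. Each step lands on a hub with conditional probability at most $1/d$. By a Chernoff bound, the first $t_0$ steps visit $O(\log d)$ hubs, except with probability $1/d$. So from a uniform seed,
$$\mathbb E\Lambda\le O(1)+t_0\cdot O\Big(\frac{\log d}{d}\Big)=O(\log^2d).$$
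Theorem 1 gives $\delta_A(S)=O(kd^2\log^2d)$.

The gap is $d/(\log d)^{O(1)}$. Take the largest $d$ with $d^3+d\le\nu$. ∎

## 5. A Semidefinite Programming Based Method

By Theorem 2, the remaining task is to make $\|p_S\|^2$ large. A convex program will either find a region suitable for random seeding, or supply node weights for an influence maximization problem.

Let $K$ be the volume of the $k$ nodes of largest degree, so Degree has activity at least $K/2$. Put
$$L=\lceil\log_2(2n/k)\rceil,\qquad r=\min\{\kappa,(n/k)^{1/3}\}.$$
Then $\mathrm{vol}(V)\le Kn/k\le2^LK$.

Let $V_{\rm lo}=\{v:d_v<K/(kr)\}$ and $V_{\rm hi}=V\setminus V_{\rm lo}$. If $r=\kappa$, then $V_{\rm lo}$ is empty. Otherwise $n=kr^3$. In both cases
$$\mathrm{vol}(V_{\rm lo})\le Kr^2.\tag4$$

### 5.1 Estimation

On nonempty sets, $\delta_A$ and $\delta_L$ lie in $[1/2,n^2]$. Polynomially many simulations thus estimate them to any inverse polynomial relative error. In particular, the greedy strategy finds a set $S_L$ that achieves half of the maximum of $\delta_L$.

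For a function $g$, greedy weighted influence maximization [2] finds $k$ seeds, denoted $\mathrm{IM}(g)$, that achieve half of the maximum of $\langle g_+,p_S\rangle$. By Theorem 2 and Cauchy–Schwarz, for $g\neq0$ and every $|S|\le k$,
$$\delta_A(\mathrm{IM}(g))\ge\frac{\langle g_+,p_S\rangle^2}{16\|g\|^2}.\tag5$$

Finally, we estimate each symmetric quantity $d_u(H_\ell)_{uv}$ from below, within $n^{-2}$, by sampling walks. This gives a kernel $\tilde H_\ell\le H_\ell$ with $\mathcal E_{\tilde H_\ell}(f)\le\mathcal E_{H_\ell}(f)+1$ for all $0\le f\le1$. All these steps succeed with high probability.

### 5.2 Rounding

Let $X$ be the Gram matrix of vectors $(x_v)_{v\in V}$, and let $X_z$ be its column at $z$. With $x_o=0$, define
$$T(X)=\sum_vd_vX_{vv},\qquad\mathcal E_H(X)=\sum_{\{u,v\}}c_{uv}|x_u-x_v|^2.$$
Both are linear in $X$ and monotone in the semidefinite order. For $X=ff^{\top}$ they equal $\|f\|^2$ and $\mathcal E_H(f)$.

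**Theorem 5.** *There is a constant $c_0\in(0,1)$ with the following property. Let $\lambda\ge8$ be an integer, let $m\ge\lambda^2e^{-\lambda/2}\mathrm{vol}(V)$, and let $H^{(1)},\dots,H^{(\lambda)}$ be kernels. Suppose that $X\succeq0$ has diagonal at most one, $T=T(X)>0$, and*
$$\sum_zd_z\|X_z\|\le\sqrt m\,T,\qquad\mathcal E_{H^{(h)}}(X)\le c_0T/h\quad(1\le h\le\lambda).$$
*Then in time $\mathrm{poly}(n,e^\lambda)$, with high probability, we can find $h\le\lambda$ and a chain $\emptyset=U_0\subset U_1\subset\cdots$ of subsets of $\{v:X_{vv}>0\}$ such that:*

- *$H^{(h)}(U_i,U_i)\ge\mathrm{vol}(U_i)/3$ for every $i$;*
- *each step of the chain adds volume $O(m/h^2)$;*
- *the last set has volume $\Omega(T/h)$.*

*Proof.* Let $a_v=|x_v|$. We work on the nodes with $a_v>0$ and extend everything by zero. The *mass* of a node is $d_va_v^2$.

*A correlation matrix.* Put $\rho_{uv}=\big(2X_{uv}/(a_u^2+a_v^2)\big)^2\in[0,1]$. This matrix has unit diagonal. It is positive semidefinite by the Schur product theorem, because $1/(a_u^2+a_v^2)=\int_0^\infty e^{-sa_u^2}e^{-sa_v^2}ds$. From the definition,
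$$\rho_{uv}\le4\min\{a_u/a_v,\,a_v/a_u\}^2,\qquad a_ua_v(1-\rho_{uv})\le|x_u-x_v|^2.\tag6$$
For an integer $t\ge1$, let $Y_{uv}$ be either $a_ua_v\rho_{uv}^t$ or $a_ua_ve^{-t(1-\rho_{uv})}$. Then
$$Y_{uu}+Y_{vv}-2Y_{uv}\le(a_u-a_v)^2+2t\,a_ua_v(1-\rho_{uv})\le3t\,|x_u-x_v|^2,$$
so $\mathcal E_H(Y)\le3t\,\mathcal E_H(X)$.

*Choosing a scale.* Let $D_z(t)=\sum_ud_u\rho_{uz}^t$. By Markov's inequality, the set $Z=\{z:\|X_z\|\le2\sqrt m\,a_z^2\}$ has mass at least $T/2$. For $z\in Z$ we have $D_z(1)\le4\|X_z\|^2/a_z^4\le16m$.

Let $\alpha=1/128$, and let $J$ be least with $8^J\ge\lambda$. Put $z\in Z$ in $Z_j$ if $j$ is the least index in $\{0,\dots,J-1\}$ with $D_z(2^{j+1})\ge2\alpha D_z(2^j)$. If there is no such index, put $z$ in $Z_J$. Then
$$D_z(2^j)\le16m/64^j\qquad(z\in Z_j,\ 0\le j\le J).\tag7$$
Either some $Z_j$ with $j<J$ has mass at least $2^{-j}T/8$, or $Z_J$ has mass at least $T/4$.

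*Level sets.* In each case we choose $t,h$ and nonnegative functions $f_i$ with $\sum_if_if_i^\top\preceq Y$. Give the level set $W=\{f_i^2>s\}$ weight $ds$, and write $\int$ for the total over $i$ and $s>0$. We will show that, for some $\beta=\Omega(1/h)$:

- (a) the sets containing any given node have total weight at most $1$;
- (b) the sets of volume $O(m/h^2)$, called *small*, contribute at least $\beta T$ to $\int\mathrm{vol}(W)$;
- (c) $\int\mathcal E_{H^{(h)}}(1_W)\le\beta T/16$.

Property (a) holds because $Y_{vv}\le1$. By (2) and Cauchy–Schwarz, the integral in (c) is at most $T\sqrt{6c_0t/h}$. So it suffices to prove (b) with $\beta=\Omega(\sqrt{t/h})$ and then take $c_0$ small.

*Case 1: $Z_j$ has mass at least $2^{-j}T/8$, with $j<J$.* Take $t=2^j$, $h=8^j$ and
$$f_z(v)=a_v\,\rho_{zv}^t\sqrt{d_z/D_z(t)}\qquad(z\in Z_j).$$
Let $\Sigma=(\rho_{uv}^t)$ and $\Delta=\mathrm{diag}(d_v/D_v(t))$. The inequality $2y_uy_v\le y_u^2d_v/d_u+y_v^2d_u/d_v$ shows that $\Sigma\preceq\Delta^{-1}$. Since $\Sigma\succeq0$, it follows that $\Sigma\Delta\Sigma\preceq\Sigma$. Hence $\sum_zf_zf_z^\top\preceq(a_ua_v\rho_{uv}^t)$.

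For $z\in Z_j$, let $B_z=\{v:\rho_{zv}^t\ge\alpha\}$. We have
$$2\alpha D_z(t)\le D_z(2t)\le\mathrm{vol}(B_z)+\alpha D_z(t),$$
so $\mathrm{vol}(B_z)\ge\alpha D_z(t)$. By (6),
$$\tfrac14\rho_{zv}^{3t}\le f_z(v)^2/f_z(z)^2\le4\rho_{zv}^t.$$
If $s/f_z(z)^2\in[\alpha^3/8,\alpha^3/4)$, the level set therefore contains $B_z$ and has volume at most $32\alpha^{-3}D_z(t)$. By (7), it is small. These levels contribute at least $\alpha^4d_za_z^2/8$ to $\int\mathrm{vol}(W)$. Summing over $Z_j$ proves (b) with $\beta=\alpha^42^{-j}/64$.

*Case 2: $Z_J$ has mass at least $T/4$.* Take $t=h=\lambda$. Let $y_v$ be unit vectors with Gram matrix $\rho$, and let $\xi$ be a standard Gaussian vector. Use the random function
$$f(v)=a_v\exp(\sqrt\lambda\,\xi\cdot y_v-\lambda),$$
with expectation in place of the sum over $i$. Then $\mathbb E[f(u)f(v)]=a_ua_ve^{-\lambda(1-\rho_{uv})}=Y_{uv}$. The sets containing both $u$ and $z$ have weight $\mathbb E\min\{f(u),f(z)\}^2\le Y_{uz}$.

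If $\rho_{uz}\ge1/2$, then $a_u\le3a_z$ by (6), and $e^{-\lambda(1-\rho_{uz})}\le\rho_{uz}^{\lambda/2}\le\rho_{uz}^{2^J}$, since $2^J\le\lambda/2$. Otherwise $Y_{uz}\le a_ua_ze^{-\lambda/2}$. Using (7) and $(\sum_ud_ua_u)^2\le T\,\mathrm{vol}(V)$,
$$\int\mathrm{vol}(W)\,\mathrm{vol}(W\cap Z_J)\le\frac{48Tm}{\lambda^2}+T\,\mathrm{vol}(V)e^{-\lambda/2}\le\frac{49Tm}{\lambda^2}.$$
So sets of volume above $392m/\lambda^2$ contribute at most $T/8$ to $\int\mathrm{vol}(W\cap Z_J)$, which is at least $T/4$. This proves (b) with $\beta=1/8$.

The quantities in (a)–(c) are expectations of variables bounded by $f(v)^2$ or $\|f\|^2$, and $\mathbb Ef(v)^4=a_v^4e^{4\lambda}$. By Chebyshev's inequality, an average over $\mathrm{poly}(n)e^{4\lambda}$ samples satisfies (a)–(c) with the weaker bounds $2$, $\beta T/2$ and $\beta T/8$. We use only these from now on.

*Building the chain.* Write $H=H^{(h)}$. Call $W$ *good* if it is small and $H(W,W)\ge\mathrm{vol}(W)/2$. By (b) and (c), good sets contribute at least $\beta T/4$ to $\int\mathrm{vol}(W)$.

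Start with $U=\emptyset$. While $\mathrm{vol}(U)<\beta T/48$, property (a) gives $\int\mathrm{vol}(W\cap U)<\beta T/24$. So some good $W$ has $\mathrm{vol}(W\cap U)<\mathrm{vol}(W)/6$. Add it to $U$. This raises $H(U,U)$ by at least
$$H(W\setminus U,W)\ge H(W,W)-\mathrm{vol}(W\cap U)\ge\mathrm{vol}(W)/3.$$
The successive sets $U$ form the required chain. ∎

### 5.3 The Algorithm

Set $\lambda=20L$ and $\eta=c_0/56$. A *guess* consists of $\tau\in\{1,\frac12,\frac14,\dots\}$ and an integer $M\le\mathrm{vol}(V)$ with $\tau M>\lambda K/\eta$. There are polynomially many guesses. For each one, put
$$m=M/r,\qquad\ell_h=\lfloor\eta\tau M/(hK)\rfloor\ge1,\qquad H^{(h)}=\tilde H_{\ell_h}\qquad(1\le h\le\lambda).$$

Let $X$ range over the positive semidefinite matrices that are supported on $V_{\rm hi}$ and have diagonal at most one. Let $g=(g_z)_{z\in V}$ range over families of functions with $\|g_z\|\le1$. Define
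$$F(X,g)=T(X)-\max_h\frac h{c_0}\mathcal E_{H^{(h)}}(X)-\frac1{\sqrt m}\sum_zd_z\langle g_z,X_z\rangle.$$
This is concave in $X$ and affine in $g$. By the minimax theorem and convex programming, we can find one of the following in polynomial time:

- **(A)** a family $g$ with $\max_XF(X,g)\le M/4$;
- **(B)** a matrix $X$ with $\min_gF(X,g)\ge M/8$.

In outcome (B), $T(X)\ge M/8$. At the minimizing $g$ the last term is $m^{-1/2}\sum_zd_z\|X_z\|$, so both subtracted terms are nonnegative and at most $T(X)$. Also $m\ge K/r$, so $\mathrm{vol}(V)\le4^Lm\le me^{\lambda/2}/\lambda^2$. Thus Theorem 5 applies, and $e^\lambda$ is polynomial in $n$.

> **Algorithm 1**
>
> 1. Take Degree, $S_L$ and $\mathrm{IM}(1_{V_{\rm lo}})$ as candidates.
> 2. For each guess with outcome (A), add $\mathrm{IM}(g_z)$ for every $z$.
> 3. For each guess with outcome (B), apply Theorem 5. For every nonempty set of the chain, add polynomially many samples from Lemma 2, with $\ell=\ell_h$ and the largest admissible $\theta$.
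> 4. Return the candidate with the largest estimated activity.

### 5.4 Approximation Ratio

**Theorem 6.** *For the problem of Section 2, Algorithm 1 runs in polynomial time and has ratio $O\big(\min\{\kappa,(n/k)^{1/3}\}\log(2n/k)\big)$.*

*Proof.* If $k=1$, then $\delta_A=\delta_L$ and $S_L$ suffices. Let $k\ge2$, let $S^*$ be optimal, and write $p=p_{S^*}$.

*Choosing a level.* For $j\ge0$, let $M_j=\mathrm{vol}\{p\ge2^{-j}\}$ and $\omega_j=\min\{2^{-j},L4^{-j}\}$. Choose $i$ to maximize $\omega_iM_i$, and set
$$\tau=2^{-i},\qquad M=M_i,\qquad\Phi=\omega_iM_i=\min\{\tau M,\ L\tau^2M\}.$$
Maximality gives $M_{i+1}\le4M$. It also gives
$$\|p\|^2\le4\sum_{j=0}^L4^{-j}M_j+4^{-L}\mathrm{vol}(V)\le4\Phi\sum_{j=0}^L\Big(2^{-j}+\frac1L\Big)+K\le16\Phi+K.$$
By Theorem 2, $\mathrm{OPT}\le\delta_L(S^*)+K/2+8\Phi$. The candidates $S_L$ and Degree account for the first two terms. It remains to find a candidate with activity $\Omega(\Phi/(rL))$.

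*Two easy cases.* If $\tau M\le\lambda K/\eta$, then Degree is such a candidate.

Suppose next that $V_{\rm lo}\cap\{p\ge\tau/2\}$ has volume above $\eta M/\lambda$. By (4) and (5), $\mathrm{IM}(1_{V_{\rm lo}})$ has activity $\Omega(\tau^2M^2/(L^2Kr^2))$. The geometric mean of this value and $K/2$ is $\Omega(\tau M/(rL))$, so one of these two candidates suffices.

*A test function.* Assume that neither case occurs, and consider the guess $(\tau,M)$. Let $f_0=\min\{1,(2p/\tau-1)_+\}$ and $f=f_01_{V_{\rm hi}}$. Then
$$0\le f\le p/\tau,\qquad\|f\|^2\ge7M/8,\qquad\|f\|_1\le4M.$$
By (1) and Lemma 1, $\mathcal E_{H_{\ell_h}}(f_0)\le2\ell_hK/\tau\le2\eta M/h$. The nonnegative function $f_0-f$ has energy at most $\|f_0-f\|^2\le\eta M/\lambda$. Hence
$$\mathcal E_{H^{(h)}}(f)\le\frac{4\eta M}h+\frac{2\eta M}\lambda+1\le\frac{7\eta M}h=\frac{c_0M}{8h}.$$

*Outcome (A).* The inequality $F(ff^\top,g)\le M/4$ yields
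$$\sum_zd_zf(z)\langle g_z,f\rangle\ge\sqrt m\,M/2.$$
So some $z$ has $\langle g_z,f\rangle\ge\sqrt m/8$, and then $\langle(g_z)_+,p\rangle\ge\tau\sqrt m/8$. By (5), $\mathrm{IM}(g_z)$ has activity $\Omega(\tau^2M/r)=\Omega(\Phi/(rL))$.

*Outcome (B).* Let $h$ be given by Theorem 5, and put $b=K\ell_h/r=\Theta(\tau M/(hr))$. The last set of the chain has volume $\Omega(M/h)=\Omega(b)$. Let $U$ be the first set of volume at least $b$, or the last set if there is none. Then
$$\Omega(b)\le\mathrm{vol}(U)\le b+O(m/h^2).$$
Since $U\subseteq V_{\rm hi}$, we have $k/|U|\ge K/(r\,\mathrm{vol}(U))$. Up to constant factors, the expected activity in Lemma 2 is thus at least
$$\min\Big\{\mathrm{vol}(U),\frac{b^2}{\mathrm{vol}(U)}\Big\}\gtrsim\min\Big\{b,\frac{b^2h^2}m\Big\}\gtrsim\min\Big\{\frac{\tau M}{rL},\frac{\tau^2M}r\Big\}=\frac\Phi{rL}.$$
Activity is at most $n^2$ and $\Phi\ge1$. So, with high probability, one of the polynomially many samples attains half of this expectation. ∎

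## 6. Related Work

Kempe et al. [2] gave the live-edge view of the LT model and the greedy algorithm for influence. Lu et al. [3] proposed sandwich approximation. The closest earlier work is that of Wang et al. [1], which supplies the problem and both bounds. Guo et al. [10] extended the problem to continuous marketing strategies.

The reduction in [1] transfers later results on densest $k$-subgraph to activity maximization with arbitrary influence weights. These include Manurangsi's almost polynomial hardness under the Exponential Time Hypothesis [11], and Ghoshal and Lee's bound $\Omega((n/k)/\log(n/k))$ under SSEH [12]. The resulting instances have no diffusion, and Theorem 6 beats the latter bound in our setting. We know of no earlier hardness of approximation for activity in this setting.

For influence on undirected LT networks, Lim et al. [13] and Schoenebeck and Tao [14] bounded the spread through the degrees of the seeds, and the latter proved APX-hardness. Schoenebeck et al. [15] analyzed the greedy algorithm with reverse random walks. The second identity in Theorem 1 is the usual reversal of such walks. We have not seen the first identity before.

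Our reductions start from [4, 5, 6]. The clouds in Theorem 3 are the classical expander replacement [16], and the hub wiring in Theorem 4 is modeled on the zig-zag product [17]. Lemma 4 is a mixing argument in the style of [18].

Raghavendra, Steurer and Tetali [9] approximated the spectral profile within a logarithmic factor by semidefinite programming, and Case 2 of Theorem 5 follows their Gaussian approach. Choosing the scale by local volume growth is in the spirit of measured descent [19]. The alternative between (A) and (B) resembles the threshold rank dichotomy of [20].

## 7. Sandwich in the Worst Case

In place of experiments, we compare worst-case ratios. A greedy run is *accurate* if each step takes a node with at least half of the largest true marginal gain. This includes greedy with exact evaluation.

**Theorem 7.** *For the problem of Section 2:*

1. *If Sandwich maximizes $\delta_U$ within a factor of two, then the better of Sandwich and Degree has ratio $O(\sqrt{n/k})$.*
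2. *There are instances with $\kappa=O(1)$ and arbitrarily large $n/k$ on which Degree, and every accurate greedy run on $\delta_A$, $\delta_L$, $\delta_U$ or the influence spread, achieve only $O(\mathrm{OPT}\sqrt{k/n})$.*

*Proof.* (1) The set $S_U$ found for $\delta_U$ has $\|p_{S_U}\|_1\ge\mathrm{OPT}$. By Theorem 2 and Cauchy–Schwarz,
$$\delta_A(S_U)\ge\frac{\mathrm{OPT}^2}{4\,\mathrm{vol}(V)}\ge\frac{k\,\mathrm{OPT}^2}{4Kn}.$$
Degree achieves $K/2$. Take the geometric mean.

(2) Let $C$ be a large integer constant, let $d$ be large, and put $d'=Cd$. Let $k$ be even and large in terms of $d$. The network is the disjoint union of two expanders: $G_1$, of degree $d$ on $kd$ nodes, and $G_2$, of degree $d'$ on $kd'^2$ nodes. They are $d$-thin and $d'$-thin respectively. We have $n/k=\Theta(d^2)$, and $\mathrm{OPT}=\Omega(kd^2)$ by Corollary 1 applied to $G_1$.

Let $S\subseteq G_2$ with $|S|\le k$. By Lemma 3, $\|p_S\|_1=O(kd'^2)$. By expansion and Lemma 1,
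$$\|p_S\|^2\le\|p_S\|_1^2/\mathrm{vol}(G_2)+2\mathcal E_P(p_S)=O(kd').$$
So $\delta_A(S)=O(kd')$, by Theorem 2 and Lemma 3. Degree picks such a set. It remains to show that each greedy run also stays in $G_2$.

Let $S\subseteq G_2$ be the current set. The average of $p_S$ on $G_2$ is $O(1/d')$. By Lemma 3, each $v\in G_2$ has $|R(v)|=\Omega(d')$ with probability at least $1/2$. The marginal spreads of the nodes of $G_2$ therefore sum to
$$\sum_{v\in G_2}\mathbb E\big[\,|R(v)|\,1_{R(v)\cap S=\emptyset}\big]=\Omega(d'|G_2|).$$
Hence some $x\in G_2$ gains $\Omega(d')$ in spread and $\Omega(d'^2)$ in $\delta_U$.

Each newly activated node other than $x$ contributes the edge to its parent. These edges are distinct and are newly counted by both $\delta_A$ and $\delta_L$. So $x$ gains $\Omega(d')$ in these two objectives as well.

By Lemma 3, a node of $G_1$ gains $O(d^2)$ in $\delta_U$ and $O(d)$ in the other three objectives. None of the constants in these gains depends on $C$. For large $C$, no accurate run picks a node of $G_1$. ∎

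## 8. Conclusions

We studied activity maximization on undirected networks with LT weights $1/\text{degree}$ and unit strengths. With accurate marginal gains, Sandwich combined with Degree has worst-case ratio $\Theta(\sqrt{n/k})$. This can be improved to $O(\log(2n/k))$ when degrees are comparable, and to $O((n/k)^{1/3}\log(2n/k))$ in general. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, as functions of $n/k$, the first ratio is optimal up to a constant and the second up to a polylogarithmic factor.

The results do not cover the independent cascade model or unequal strengths, and the algorithm is not designed to scale. The exact polylogarithmic factor in the general case remains open.

## References

[1] Z. Wang, Y. Yang, J. Pei, E. Chen. Activity maximization by effective information diffusion in social networks. arXiv:1610.07754, 2016.

[2] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

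[3] W. Lu, W. Chen, L. V. S. Lakshmanan. From competition to complementarity: comparative influence diffusion and maximization. PVLDB, 2015.

[4] P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. STOC 2010.

[5] P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. CCC 2012. arXiv:1011.2586.

[6] P. Austrin, T. Pitassi, Y. Wu. Inapproximability of treewidth, one-shot pebbling, and related layout problems. arXiv:1109.4910, 2011.

[7] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[8] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. Memoirs of the AMS, 2008.

[9] P. Raghavendra, D. Steurer, P. Tetali. Approximations for the isoperimetric and spectral profile of graphs and related parameters. STOC 2010.

[10] J. Guo, T. Chen, W. Wu. Continuous activity maximization in online social networks. arXiv:2003.11677, 2020.

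[11] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. STOC 2017.

[12] S. Ghoshal, E. Lee. A characterization of approximability for biased CSPs. arXiv:2201.04617, 2022.

[13] Y. Lim, A. Ozdaglar, A. Teytelboym. A simple model of cascades in networks. Working paper, 2015.

[14] G. Schoenebeck, B. Tao. Influence maximization on undirected graphs: towards closing the $(1-1/e)$ gap. EC 2019.

[15] G. Schoenebeck, B. Tao, F.-Y. Yu. Limitations of greed: influence maximization in undirected networks re-visited. AAMAS 2020. arXiv:2002.11679.

[16] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. JCSS, 1991.

[17] O. Reingold, S. Vadhan, A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. Annals of Mathematics, 2002.

[18] S. Goel, R. Montenegro, P. Tetali. Mixing time bounds via the spectral profile. Electronic Journal of Probability, 2006.

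[19] R. Krauthgamer, J. R. Lee, M. Mendel, A. Naor. Measured descent: a new embedding method for finite metrics. GAFA, 2005.

[20] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. FOCS 2010.
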